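# Strongly Efficient Simulation of Light-Tailed Sums in Growing Dimension: How Large a Choir Can Carry the Tune?

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the estimation of the probability that the mean of $n$ independent, identically distributed, light-tailed vectors in $\mathbb R^d$ falls in a closed convex set, when $d$ grows with $n$. The estimator of Blanchet, Leder and Glynn is strongly efficient for fixed $d$, but its relative variance can be exponential in $d$. We assume that, after standardization at the dominating point, the optimal tilt has length of order one and the one-dimensional marginals of the tilted law have uniformly exponential tails. No density or nonlattice condition is imposed. If the boundary has four bounded derivatives near the dominating point, we give an explicit state-dependent tilting whose relative moments are all bounded, uniformly over large $n$ and $d=O(\sqrt n)$. This range is optimal for exponential tilting: in an example satisfying our assumptions, every adaptive tilting has unbounded relative variance when $n$ and $d/\sqrt n$ tend to infinity. If the set is only known to contain a ball of fixed radius touching the dominating point, we bound the $p$-th relative moment uniformly for $d\le c_pn^{1/3}$, using in addition a number of projections onto the set that is polynomial in $d$ and $\log n$.

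## 1 Introduction

Let $X_1,X_2,\dots$ be independent and identically distributed (iid) light-tailed vectors in $\mathbb R^d$ with partial sums $S_n$, and let $A$ be a closed convex set that excludes $EX_1$. We wish to estimate $\alpha_n=P(S_n/n\in A)$. An unbiased estimator $Y$ is *strongly efficient* if $EY^2/\alpha_n^2$ stays bounded, so that a bounded number of runs gives any fixed relative precision. For smooth $A$, Blanchet, Leder and Glynn [5, Theorems 2 and 4] obtained such an estimator by recomputing the exponential tilt after each increment, and they bounded all of its relative moments. Their bounds are for fixed $d$. Here we ask how fast $d$ may grow if the bounds are to remain uniform.

As an example, take standard normal increments and the paraboloid

$$A=\{(u,z)\in\mathbb R\times\mathbb R^{d-1}:u\ge 1+|z|^2/2\}.\tag{1}$$

The sampler of [5] tilts only the first coordinate. For large $n$, however, conditioning on the rare event also halves the variance of every other coordinate of $S_n$. Each neglected coordinate costs a constant factor, and the relative second moment is at least $(4/3)^{(d-1)/2}$ for every $n$ (Proposition 1).

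Our assumptions, listed in Section 2, involve a single constant $L$. It controls the length of the standardized optimal tilt, the tails of the tilted marginals, and the shape of $A$ at its dominating point. Lattice, singular and bounded increments are allowed. The constants in the following upper bounds depend only on $L$ and the order $p$ of the moment.

- If the boundary has four bounded derivatives, an explicit sampler with $n$ tilted draws satisfies $EY^p\le C_p\alpha_n^p$ for all $p\ge1$, provided $n\ge n_0$ and $d^2\le Ln$ (Theorem 2).
- The order $d^2=O(n)$ cannot be improved under these assumptions by any rule for choosing exponential tilts (Theorem 1).
- If $A$ is only assumed to contain a ball touching the dominating point, a second sampler satisfies the same bound for $n\ge C_pd^3$ (Theorem 3). This includes the twice continuously differentiable boundaries of [5].

The samplers descend from [5] and from the Isaacs equation approach of Dupuis and Wang [9]. In [5], a martingale controls the second-order term in an expansion of the value function. In high dimension the third-order terms matter as well, and bounding them in absolute value loses a power of $d$. We cancel them with an Edgeworth-type correction and absorb the remainder in a quartic penalty. The result is a Lyapunov inequality in the spirit of Blanchet and Glynn [4].

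In fixed dimension, Agarwal, Dey and Juneja [1] obtain vanishing relative error by Fourier inversion, for orthant-like sets and under an integrability condition on the characteristic function. Broniatowski and Caron [7] draw the final value of the sum and then approximate the bridge leading to it, an idea that we use in Section 5. The closest high-dimensional result is that of Wang, Katsevich and Tong [16]. For a Gaussian vector and a smooth, possibly nonconvex, boundary, they bound the mean squared error on a high-probability event, with a leading dependence on dimension of order $d/\sqrt n$ in our scaling. Li et al. [13] study a similar proposal in fixed dimension. Both papers sample a vector of known density, whereas here the law of $S_n$ is unavailable and may be discrete. The ratio $d^2/n$ also governs the error of the saddlepoint approximation for densities [11].

Section 2 gives the assumptions and the two lower bounds. Section 3 presents the algorithm for smooth sets and explains informally why it works. Section 4 contains the proofs, and Section 5 removes the smoothness assumption.

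## 2 Large Deviations and Tilting in Growing Dimension

Let $F$ be the law of $X_1$, let $\psi$ be its log-moment generating function, and put $dF_\phi=e^{\phi\cdot x-\psi(\phi)}dF$. We write points of $\mathbb R^d$ as $x=(u,z)$ with $u\in\mathbb R$. Vectors are measured in the Euclidean norm, and matrices and tensors in the operator norm. Fix $L\ge1$.

i) There is $\phi_*$ in the interior of the domain of $\psi$ such that $\xi=\nabla\psi(\phi_*)\in A$, $\phi_*\cdot(x-\xi)\ge0$ on $A$, and $\nabla^2\psi(\phi_*)$ is nonsingular. We choose linear coordinates in which $\nabla^2\psi(\phi_*)=\mathrm{Id}$ and $\phi_*=\lambda e_1$, and require $1/L\le\lambda\le L$.

ii) The law $\mu$ of $X_1-\xi$ under $F_{\phi_*}$ satisfies $\int e^{|v\cdot x|/L}\mu(dx)\le2$ for every unit vector $v$.

iii) There is $\varphi\in C^4(\mathbb R^{d-1})$, with $\varphi(0)=0$, $\nabla\varphi(0)=0$ and derivatives of orders two to four bounded by $L$, such that for $|x|\le1/L$ we have $\xi+x\in A$ if and only if $u\ge\varphi(z)$.

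Assumption i) says that $\xi$ is a dominating point. For a fixed $F$ satisfying i), Assumption ii) holds for some $L$. It holds with an absolute constant for log-concave laws, and uniformly in $d$ when $\mu$ has, in some orthonormal basis, independent coordinates with uniformly exponential tails. Assumption iii) is local, since $\varphi$ can be multiplied by a smooth radial cutoff. Balls of fixed radius satisfy it uniformly in $d$.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ depend only on $L$, and a subscript marks any further dependence. We write $\|Z\|_r$ for the $L^r$ norm and $\|Z\|_{\exp}=\inf\{k>0:Ee^{|Z|/k}\le2\}$.

Put $K=n(A-\xi)$ and $I_*=\phi_*\cdot\xi-\psi(\phi_*)$. If $T_n$ denotes a sum of $n$ increments, iid with law $\mu$ under $E_\mu$, then

$$\alpha_n=e^{-nI_*}E_\mu g(T_n),\qquad g(x)=e^{-\lambda u}\mathbf 1(x\in K)\le1.\tag{2}$$

Let $\Lambda$ be the log-moment generating function of $\mu$, and let $d\mu_\theta=e^{\theta\cdot x-\Lambda(\theta)}d\mu$. A draw from $\mu_\theta$ is a draw from $F_{\phi_*+\theta}$ minus $\xi$. Put $\kappa=\nabla^3\Lambda(0)$. For a matrix $H$ we write $\kappa(t,H)=\sum_{i,j}\kappa(t,e_i,e_j)H_{ij}$, and likewise for other tensors.

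**Lemma 1.** *Assume i) and ii). If $|\theta|\le1/(2L)$ and $X\sim\mu_\theta$, then $\|v\cdot X\|_{\exp}\le2L|v|$ and $P(|X|>r)\le2\cdot5^de^{-r/(4L)}$. Moreover,*

$$\Lambda(\theta)=\tfrac12|\theta|^2+\tfrac16\kappa(\theta,\theta,\theta)+O(|\theta|^4),$$
$$EX=\theta+O(|\theta|^2),\qquad \mathrm{Cov}\,X=\mathrm{Id}+\kappa(\theta,\cdot,\cdot)+O(|\theta|^2).$$

*Finally, $\kappa=O(1)$, so that $|\kappa(t,H)|\le C|t|\operatorname{tr}H$ for $H\succeq0$.*

*Proof.* Since $\Lambda\ge0$, the first bound follows from ii) and the Cauchy–Schwarz inequality. A union bound over a $1/2$-net of the sphere with at most $5^d$ points gives the second. The derivatives of $\Lambda$ at $\theta$ are cumulants of $\mu_\theta$, so by Hölder's inequality those of order at most four are $O(1)$. Taylor's formula gives the rest. □

We now show that tilting in one direction is not enough. The symbols $\widetilde P$ and $\widetilde E$ always refer to the sampler under discussion.

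**Proposition 1.** *Let $F$ be standard normal and let $A$ be given by (1). For every $n$ and $d$, the estimator $Y$ of [5, Algorithm 2] satisfies $\widetilde EY^2\ge(4/3)^{(d-1)/2}\alpha_n^2$.*

*Proof.* Let $z$ consist of the last $d-1$ coordinates of $S_n$, and put $r=|z|^2/(2n)$. The normal hazard rate at $x$ exceeds $x$, so

$$P(S_n\in nA\mid z)=P\big(N(0,1)\ge\sqrt n+r/\sqrt n\big)=e^{-r}\rho(r)\tag{3}$$

with $\rho$ nonincreasing. The sampler leaves the law of $z$ unchanged and is conditionally unbiased given $z$. Hence $\widetilde EY^2/\alpha_n^2\ge EU^2$, where $U=e^{-r}\rho(r)/\alpha_n$.

Let $V=e^{-r}/Ee^{-r}$. Both $U/V$ and $V$ are nonincreasing in $r$, so Chebyshev's association inequality under $V\,dP$ gives $EUV\ge EV^2$. Therefore $EU^2\ge2EUV-EV^2\ge EV^2$. Since $2r$ is $\chi^2_{d-1}$, we have $EV^2=(4/3)^{(d-1)/2}$. □

Tilting in all directions has a limit too. Suppose that each $X_j$ is drawn from some $F_{\phi_j}$, where $\phi_j$ may depend on the past and on auxiliary randomness. We call $Y\ge0$ a *tilting estimator* if, for every event $\mathcal B$ determined by the increments,

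$$\widetilde E[Y;\mathcal B]=P(\mathcal B,\ S_n\in nA).$$

The usual likelihood ratio estimator has this property, as do both estimators of this paper.

**Theorem 1.** *Let $A$ be given by (1) and let $X_j=(U_j,\sqrt2\,\epsilon_jV_j)$, where $U_j\sim N(0,1)$, $V_j\sim N(0,\mathrm{Id}_{d-1})$ and $\epsilon_j\sim\mathrm{Bernoulli}(1/2)$ are independent. Then i)–iii) hold with an absolute $L$, and every tilting estimator satisfies*

$$\frac{\widetilde EY^2}{\alpha_n^2}\ge\exp\left(\min\left\{\frac{(d-1)^2}{450\,n},\frac n{50}\right\}\right)-2.$$

*Proof.* Here $\phi_*=\xi=e_1$ and $\varphi(z)=|z|^2/2$. Unit marginals of $\mu$ are mixtures of centered normal laws with variance at most two. This verifies the assumptions.

Let $\nu=\sum_j\epsilon_j$ and $\beta=\min\{1,(d-1)/(3n)\}$. Formula (3) still holds, and $r$ has the law of $(k/n)\chi^2_{d-1}$ given $\nu=k$. Thus

$$P(S_n\in nA\mid\nu=k)=(1+2k/n)^{-(d-1)/2}\,E\rho\Big(\frac{k}{n+2k}\chi^2_{d-1}\Big).$$

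The product of this expression with $e^{\beta k}$ is nonincreasing on $0\le k\le n$. Given the rare event, $\nu$ is therefore stochastically smaller than a binomial variable with success probability $1/(1+e^\beta)\le1/2-\beta/5$.

Under $F_\phi$ with $\phi=(\phi_1,\phi_2)$, on the other hand, the odds of $\epsilon_j=1$ are $e^{|\phi_2|^2}\ge1$. So under $\widetilde P$ the count $\nu$ dominates a binomial variable with success probability $1/2$.

Put $\mathcal B=\{\nu\le n/2-n\beta/10\}$ and $x=n\beta^2/50$. Hoeffding's inequality gives $\widetilde P(\mathcal B)\le e^{-x}$ and $P(\mathcal B\mid S_n\in nA)\ge1-e^{-x}$. By Cauchy–Schwarz, $\widetilde EY^2/\alpha_n^2\ge(1-e^{-x})^2e^x\ge e^x-2$. □

The next section gives a sampler that covers the whole range left open by Theorem 1.

## 3 The Algorithm and a Heuristic Analysis

Assume i)–iii), and put $N=n$ and $J=\lambda\varphi$. We keep separate symbols because Section 5 runs the same algorithm with other choices. Define

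$$\Omega=\nabla^2J(0)\succeq0,\qquad B_m=(N\,\mathrm{Id}+m\Omega)^{-1},\qquad o_m=\frac N2\sum_{j=0}^{m-1}\operatorname{tr}\big(\nabla^2\varphi(0)B_j^2\big).$$

When the walk is at $x=(u,z)$ with $m$ steps to go, its *state* $q=(s,a)$ and its tilt $\theta$ are

$$a=B_mz,\qquad s=\frac{N\varphi(a)+o_m-u}{m+1},\qquad\theta=\big(s,\,-\nabla J(a)-s\nabla\varphi(a)\big).\tag{4}$$

The state is *admissible* if $|q|\le\delta_m:=m^{-1/8}/(6L^3)$. In that case $|\theta|\le1/(2L)$ and $|s|\le\lambda$.

**Algorithm 1**

Start with $m=n$, $x=0$, $\theta=0$ and $\mathcal L=1$. Perform STEP 1 as long as $m\ge1$ and the state is admissible.

STEP 1: Compute $\theta$ from (4), draw $X\sim\mu_\theta$, and set
$$\mathcal L\leftarrow e^{-\theta\cdot X+\Lambda(\theta)}\mathcal L,\qquad x\leftarrow x+X,\qquad m\leftarrow m-1.$$

STEP 2: Draw the remaining $m$ increments from $\mu_\theta$, keeping the last value of $\theta$, and update $\mathcal L$ and $x$ in the same way.

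STEP 3: Return $Y_n=e^{-nI_*}\mathcal L\,g(x)$.

The estimator is unbiased by (2). Once $\Omega$ has been diagonalized, a step takes one draw, one evaluation each of $\varphi$, $\nabla\varphi$ and $\Lambda$, and $O(d)$ arithmetic operations.

The following discussion is informal. The vector $Na$ forecasts the final tangential position, $N\varphi(a)+o_m$ forecasts the height of the boundary at the end of the walk, and $s$ is the speed needed to reach that height. The total tilt $\phi_*+\theta=(\lambda+s)(1,-\nabla\varphi(a))$ is normal to the boundary at the forecast. By convexity, this makes it safe to freeze the tilt in STEP 2.

Multiply the running likelihood ratio by a Gaussian approximation of the expected payoff. In one step, the logarithm of this product changes mainly by a quadratic form in the increment. The form has one eigenvalue of order $1/m$ and $d-1$ eigenvalues that are $O(1/n)$. Its variance is $O((1/m+d/n)^2)$, and these bounds have a bounded sum exactly when $d^2=O(n)$.

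The mean change also contains terms of order $|q|^3$ and $|q|d/n$, which come from skewness and from varying curvature. Since $|a|$ is typically of order $\sqrt{d/n}$, their absolute values add up to about $d^{3/2}/\sqrt n$, which is too large. But they are odd in $q$, and $q$ is nearly a martingale, so one expects cancellation. Section 4 makes this precise and proves our main result.

**Theorem 2.** *Assume i)–iii). There is $n_0$, depending only on $L$, such that if $n\ge n_0$ and $d^2\le Ln$, then for every $p\ge1$*

$$\widetilde EY_n^p\le C_p\,\alpha_n^p,$$

*where $C_p$ depends only on $p$ and $L$. In the same range,*

$$c\le\alpha_n\,e^{nI_*}\sqrt{n\det(\mathrm{Id}+\lambda\nabla^2\varphi(0))}\le C.$$

The second statement is a version, up to constants but uniform in $d$, of the fixed-dimensional asymptotics in [2, 10].

## 4 Rigorous Analysis of the Moments

We analyze STEPS 1 and 2 under i) and ii) in two settings at once, each with its own payoff $G$.

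**(S)** Assumption iii) holds, $N=n$, $J=\lambda\varphi$ and $G=g$.

**(G)** $1\le N\le n$, $\varphi=0$, $J(a)=|a|^2/2$ and $G(x)=\exp(-u^2/2-|z|^2/(2N))$.

A subscript $m$ on a random quantity refers to the time when $m$ steps remain. We assume $d^2\le LN$ and $n\ge n_0$, and allow any starting point with $|q_n|\le n^{-1/4}$. For $n_0$ large, such a state is admissible. Put $W=\mathcal L_0G(x_0)$, and let $\tau$ be the smallest $m$ at which STEP 1 is performed. Thus $\{\tau\le m\}$ is the event that $q_n,\dots,q_m$ are all admissible.

Define

$$t=(s,-\Omega a),\qquad H_m=\operatorname{diag}\Big(\frac1{m+1},\,\Omega B_m\Big),\qquad h_m=\frac1m+\frac d{m+N},$$
$$J_3(a)=J(a)-\tfrac12a^T\Omega a,\qquad\ell_m\cdot a=\frac N2\sum_{j=0}^{m-1}\nabla^3J(0)(a,B_j^2).$$

In both settings the eigenvalues of $B_{m-1}$ lie between $c/(m+N)$ and $C/(m+N)$, and $mH_{m-1}=O(1)$. Furthermore,

$$\operatorname{tr}H_{m-1}\le Ch_m\le\frac C{\sqrt m},\qquad\sum_{m\ge1}h_m^2\le C,\qquad o_m+|\ell_m|\le C\min(d,\sqrt m).\tag{5}$$

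Our approximation to the logarithm of the expected payoff is $U_m=U_m^{(1)}+U_m^{(2)}+U_m^{(3)}$, where

$$U^{(1)}_m=-\frac N2a^T\Omega a-\frac{s^2}2-\frac m2|t|^2-\frac12\sum_{j=0}^{m-1}\operatorname{tr}H_j,$$
$$U^{(2)}_m=\frac m6\kappa(t,t,t)-\frac m2\kappa(t,H_m),\qquad U_m^{(3)}=-NJ_3(a)-\ell_m\cdot a.$$

The last two parts cancel the odd terms mentioned in Section 3. The penalty is

$$\Psi_m=(m+1)s^4+(m+N)|a|^4\ge m|q|^4/2.$$

Note that $\Psi_n\le2$.

Let $\bar x(a)=N(\varphi(a),a)$. At an admissible state $\theta=t+O(|q|^2)$, and (4), Lemma 1 and (5) give

$$x=\bar x(a)-mt+(o_m-s)e_1,\tag{6}$$
$$\Lambda(\theta)-\theta\cdot t=-\tfrac12|t|^2+\tfrac16\kappa(t,t,t)+O(|q|^4),\tag{7}$$
$$U_m=-NJ(a)-\tfrac m2|t|^2+\tfrac m6\kappa(t,t,t)+O(\sqrt m).\tag{8}$$

We begin with two pathwise bounds.

**Lemma 2.** *Let $1\le m\le n$.*

*(a) On $\{\tau=m\}$ we have $W\le\mathcal L_m\exp(U_m+Cm|q_m|^4+C\sqrt m)$.*

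*(b) On $\{\tau\le m\}$ we have $W\le\mathcal L_m\exp(U_m+Cm^2)$.*

*Proof.* For an admissible state and every $x'=(u',z')$,

$$\log G(x')\le-NJ(a)+\theta\cdot(x'-\bar x(a))+1.\tag{9}$$

In (S) this follows from $\lambda+s\ge0$ and the supporting hyperplane inequality $u'-n\varphi(a)\ge\nabla\varphi(a)\cdot(z'-na)$ on $K$. In (G) it follows by completing squares.

On $\{\tau=m\}$ the last $m$ increments all use $\theta_m$. By (9),

$$\log(W/\mathcal L_m)\le-NJ(a_m)+\theta_m\cdot(x_m-\bar x(a_m))+m\Lambda(\theta_m)+1,$$

and (6)–(8) give (a).

For (b), let $\tau<j\le m$. Apply (9) to the state $q_j$ and the point $x'=\bar x(a_{j-1})$, at which $\log G=-NJ(a_{j-1})$. Together with (6), this yields

$$\log(\mathcal L_{j-1}/\mathcal L_j)\le NJ(a_{j-1})-NJ(a_j)+Cm.$$

Sum over $j$, apply (a) at time $\tau$, and use (8) at times $\tau$ and $m$. □

The next lemma describes one execution of STEP 1. Expectations and norms in it are conditional on the past. Let $q=q_m$ be admissible, let $q^+=q_{m-1}$, and let $\mathcal A$ be the event that $q^+$ is admissible. Put $h=h_m$, $\eta=|q|^2+h$, and

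$$\Delta=\log(\mathcal L_{m-1}/\mathcal L_m)+U_{m-1}-U_m,\qquad\Delta'=\Psi_{m-1}-\Psi_m.$$

**Lemma 3.** *There is $m_*$, depending only on $L$, such that for $m_*\le m\le n$:*

*(a) $|E\Delta|\le C\eta^2$ and $\|\Delta\|_4\le C\eta$;*

*(b) $E\Delta'\le-|q|^4/4+Ch^2$ and $\|\Delta'\|_4\le C(|q|^3+h)$;*

*(c) $\|\max(\Delta,0)\mathbf 1_{\mathcal A}\|_{\exp}+\|\Delta'\mathbf 1_{\mathcal A}\|_{\exp}\le C\delta_m$;*

*(d) if $|q|\le\delta_m/2$, then $P(\mathcal A^c)\le Ce^{-cm^{3/4}}$.*

*Proof.* Write $M=m+N$, $B=B_{m-1}$, $H=H_{m-1}$ and $\zeta=X-t=(\zeta_1,\zeta_2)\in\mathbb R\times\mathbb R^{d-1}$. By (4), $a^+=a+b$ and $t^+=t-w$, where

$$b=B\zeta_2,\qquad w=H\hat\zeta,\qquad\hat\zeta=\zeta-\mathcal Ee_1,$$
$$\mathcal E=N\big[\varphi(a+b)-\varphi(a)-\tfrac12\operatorname{tr}(\nabla^2\varphi(0)B^2)\big].$$

Let $Q=m(s^+-s)^2+M|b|^2$. Then $m|q^+-q|^2\le Q$ and $|w|\le C|q^+-q|$.

*Moments of the increment.* Lemma 1 gives

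$$E\zeta=O(|q|^2),\qquad E\zeta\zeta^T=\mathrm{Id}+\kappa(t,\cdot,\cdot)+O(|q|^2),\qquad\|M|b|^2\|_r\le C_rh.$$

By Taylor's formula,

$$\mathcal E=v_0\cdot\zeta_2+O(M|b|^2+h),\qquad v_0=NB\nabla\varphi(a)=O(|q|).\tag{10}$$

Expanding one order further, and using $NE|b|^3\le Ch^2$, we get $E\mathcal E=O(|q|^3+|q|h+h^2)$. It follows that

$$\|\mathcal E\|_r\le C_r(|q|+h),\quad\|Q\|_r\le C_rh,\quad E\hat\zeta=O(\eta),\quad E\hat\zeta\hat\zeta^T=\mathrm{Id}+O(|q|+h).\tag{11}$$

Since $E\zeta_1\zeta_2=O(|q|)$, (10) also gives $E\zeta_1\mathcal E=O(\eta)$. As $H$ is block diagonal,

$$E\hat\zeta^TH\hat\zeta=E\zeta^TH\zeta+O(\eta/m)=\operatorname{tr}H+\kappa(t,H)+O(\eta^2).\tag{12}$$

*Proof of (a).* The change in $U^{(1)}$ is exactly $\frac12|t|^2+t\cdot\hat\zeta+\frac12(\operatorname{tr}H-\hat\zeta^TH\hat\zeta)$. Adding $\Lambda(\theta)-\theta\cdot X$ and using (7), we obtain

$$\tfrac16\kappa(t,t,t)-(\theta-t)\cdot\hat\zeta-s\mathcal E+\tfrac12(\operatorname{tr}H-\hat\zeta^TH\hat\zeta)+O(|q|^4).$$

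The change in $U^{(2)}$ is

$$-\tfrac16\kappa(t,t,t)+\tfrac12\kappa\big(t,mH_m-(m-1)H\big)+\tfrac{m-1}2\big[\kappa(w,H)-\kappa(t,t,w)+\kappa(t,w,w)-\tfrac13\kappa(w,w,w)\big].$$

The identity $H-H_m=HH_m$ shows that

$$mH_m-(m-1)H=H-(m-1)H^2-H^2(\mathrm{Id}-mH_m),$$

where $0\preceq H^2(\mathrm{Id}-mH_m)\preceq H^2$.

The change in $U^{(3)}$ is

$$-N[J_3(a+b)-J_3(a)]-\ell_{m-1}\cdot b+\tfrac N2\nabla^3J(0)(a,B^2).$$

Here $\nabla J_3(a)=O(|a|^2)$ and $\nabla^2J_3(a)=\nabla^3J(0)(a,\cdot,\cdot)+O(|a|^2)$.

We add the three expressions and collect the terms linear in $\hat\zeta$. For a nonrandom vector $v=O(\eta)$,

$$\begin{aligned}\Delta={}&v\cdot\hat\zeta-s\mathcal E+\tfrac12\big[\operatorname{tr}H+\kappa(t,H)-\hat\zeta^TH\hat\zeta\big]+\tfrac{m-1}2\big[\kappa(t,w,w)-\kappa(t,H^2)\big]\\&-\tfrac N2\big[b^T\nabla^2J_3(a)b-\operatorname{tr}(\nabla^2J_3(a)B^2)\big]+O\big(\eta^2+|q^+-q|\,Q\big).\end{aligned}\tag{13}$$

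By (11), every term has $L^4$ norm $O(\eta)$. The first three terms have mean $O(\eta^2)$ by (11), (12) and the bound on $E\mathcal E$. The means of the next two are $O(m|q|(|q|+h)\operatorname{tr}H^2)$ and $O(N|q|^2\operatorname{tr}B^2)$, and both are $O(\eta^2)$. Finally,

$$E|q^+-q|Q\le m^{-1/2}EQ^{3/2}\le Ch^2,$$

because $h\ge1/m$.

*Proof of (b).* Expanding the fourth powers gives, for a nonrandom $v'=O(|q|^3)$,

$$\Delta'=-s^4-|a|^4+v'\cdot\hat\zeta+O\big((|q|^2+|q^+-q|^2)Q\big).\tag{14}$$

The $L^4$ bound follows from (11). The mean is at most $-|q|^4/2+C(|q|^5+|q|^2h+h^2)$, which gives (b) once $\delta_m$ is small.

*Proof of (c).* On $\mathcal A$ we have $|q^+-q|\le3\delta_m$, and hence $|\zeta_2|\le CM$. By Lemma 1 there is $C_1$ such that $Z=\max(|\zeta|-C_1d,0)$ satisfies $\|Z\|_{\exp}\le C$. Consider separately the cases $|\zeta_2|\le2C_1d$ and $|\zeta_2|>2C_1d$. Since $d^2\le LM$, we find that on $\mathcal A$

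$$M|b|^2\le C|\zeta_2|^2/M\le C(1+Z).$$

Also $m(s^+-s)^2\le|\hat\zeta_1|$ on $\mathcal A$. By (10), the variables $\mathcal E$, $Q$ and the unit marginals of $\hat\zeta$, each multiplied by $\mathbf 1_{\mathcal A}$, therefore have bounded $\|\cdot\|_{\exp}$ norms. Drop the nonpositive term $-\frac12\hat\zeta^TH\hat\zeta$ from (13). As $\eta\le C\delta_m$, every remaining term of (13) and (14), multiplied by $\mathbf 1_{\mathcal A}$, has norm $O(\delta_m)$.

*Proof of (d).* By Lemma 1 and $d\le\sqrt{LM}$, outside an event of probability $Ce^{-cm^{3/4}}$ we have $M|b|^2\le\sqrt m$ and $|\zeta_1-v_0\cdot\zeta_2|\le m^{3/4}$. Then (10) gives $|q^+-q|\le Cm^{-1/4}\le\delta_m/2$ for large $m$. □

These estimates combine into a Lyapunov inequality.

**Proposition 2.** *For every $p\ge1$, $\widetilde EW^p\le C_pe^{pU_n}$.*

*Proof.* For a constant $R\ge1$, put $\Xi=p\Delta+R\Delta'$. Whether or not $\mathcal A$ occurs,

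$$e^\Xi\mathbf 1_{\mathcal A}\le1+\Xi+\Xi^2(1+e^\Xi\mathbf 1_{\mathcal A}).$$

If $(p+R)\delta_m$ is small, Lemma 3(c) gives $\|e^\Xi\mathbf 1_{\mathcal A}\|_2\le2$. By Cauchy–Schwarz and parts (a) and (b),

$$E[e^\Xi;\mathcal A]\le1+E\Xi+3\|\Xi\|_4^2\le1+\big(Cp^2+CR^2\delta_m^2-R/4\big)|q|^4+C(p^2+R^2)h_m^2.$$

Choose $R$ large in terms of $p$ and $L$, and then $m_0\ge m_*$ large. For $m>m_0$ the coefficient of $|q|^4$ is negative. If $n\le m_0$, the proposition follows from Lemma 2(b), so assume $n>m_0$. Iterating the inequality and using (5), we see that

$$V_m=\mathbf 1(\tau\le m)\,\mathcal L_m^p\,e^{pU_m+R\Psi_m}$$

satisfies $\widetilde EV_m\le C_pe^{pU_n}$ for $m_0\le m\le n$. Lemma 2(b) then gives $\widetilde E[W^p;\tau\le m_0]\le C_pe^{pU_n}$.

For $m>m_0$ and $R$ large, Lemma 2(a) shows that on $\{\tau=m\}$

$$W^p\le V_m\exp\big(Cp\sqrt m-Rm|q_m|^4/4\big).$$

If $|q_m|>\delta_m/2$, then $m|q_m|^4\ge c\sqrt m$, and for $R$ large the exponential is at most $e^{-\sqrt m}$. Otherwise the conditional probability of $\{\tau=m\}$ is at most $Ce^{-cm^{3/4}}$, by Lemma 3(d). Hence

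$$\widetilde E[W^p;\tau=m]\le C_pe^{-\sqrt m}\,\widetilde EV_m.$$

Summing over $m$ completes the proof. □

We also need a matching lower bound on the mean. The asymptotics used for this purpose in [5] are not uniform in $d$, so we derive the bound from the sampler itself.

**Proposition 3.** *If $n_0$ is large enough, then $\widetilde EW\ge ce^{U_n}$.*

*Proof.* Fix a large constant $k\ge m_*$. Let $\sigma$ be the largest $m\ge k$ for which $q_m$ is not admissible, and let $\sigma=k$ if there is none. Summing Lemma 3(b) up to this stopping time gives

$$\widetilde E\Psi_\sigma+\tfrac14\widetilde E\sum_{m>\sigma}|q_m|^4\le C,$$

with $C$ independent of $k$. On $\{\tau>k\}$ we have $\Psi_\sigma\ge c\sqrt k$, so $\widetilde P(\tau>k)\le1/4$ for $k$ large.

By Lemma 3(a), the last display and (5), the sum of the increments $\Delta$ over $m>\sigma$ has a compensator bounded in $L^1$ and a martingale part bounded in $L^2$. By Markov's inequality, with probability at least $1/2$,

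$$\tau\le k\quad\text{and}\quad\mathcal L_ke^{U_k}\ge ce^{U_n}.$$

The conditional mean of $W$ with $k$ steps to go is $\mathcal L_kE_\mu G(x_k+T_k)$. In view of (8), it remains to show that at every admissible state with $k$ steps to go,

$$E_\mu G(x+T_k)\ge c_ke^{-NJ(a)}.\tag{15}$$

In (G), this follows from Jensen's inequality, since $u=-(k+1)s$, $z=(N+k)a$ and $d\le LN$.

In (S), put $v=(1,-\nabla\varphi(a))$. Under $\mu$, the variable $v\cdot X$ has mean zero, variance at least one and bounded fourth moment. By the Paley–Zygmund and Chebyshev inequalities, there is $c_0>0$ depending only on $L$ such that

$$\mu\big(v\cdot X\ge c_0,\ |e_1\cdot X|\le C,\ |X|\le C\sqrt d\big)\ge c_0.$$

Suppose that all $k$ increments satisfy these conditions, and write $x+T_k=\bar x(a)+y$. By (6), $|y-T_k|\le Ck^{7/8}$. Hence $v\cdot y\ge c_0k-Ck^{7/8}\ge1$ for $k$ large, while $|y|^2\le Ck^2\sqrt n$.

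For $n\ge n_0$, the final point thus lies within $n/L$ of the origin, and $v\cdot y\ge L|y|^2/(2n)$. By iii) it belongs to $K$. Its first coordinate is at most $n\varphi(a)+Ck$, which proves (15). □

*Proof of Theorem 2.* Use setting (S) with starting point $0$. Then $a_n=0$ and $s_n=o_n/(n+1)=O(d/n)$, so $|q_n|\le n^{-1/4}$ for large $n$. Since $Y_n=e^{-nI_*}W$, Propositions 2 and 3 give the moment bound. They also show that $\alpha_ne^{nI_*}$ is within a constant factor of $e^{U_n}$.

As $d^2\le Ln$, we have $U_n=-\frac12\sum_{j<n}\operatorname{tr}H_j+O(1)$. By (5) and telescoping,

$$\sum_{j<n}\operatorname{tr}H_j=\sum_{j<n}\log\det(\mathrm{Id}+H_j)+O(1)=\log\big[(n+1)\det(\mathrm{Id}+n\Omega/N)\big]+O(1).\tag{16}$$

This gives the second statement. □

## 5 The Nonsmooth Case

We keep i) and ii), and replace iii) by a condition that involves no derivatives.

iii′) The set $A$ contains the ball of radius $1/L$ centered at $\xi+e_1/L$.

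If $A$ has interior points and its boundary is twice continuously differentiable near $\xi$, then iii′) holds for some $L$. The condition also allows edges arbitrarily close to $\xi$.

There is now no curvature matrix from which to build a feedback rule. As in [7], we instead draw a target first and steer the walk toward it. Put

$$N=n^{2/3},\qquad D=d+\lceil\log n\rceil,\qquad\Gamma=\operatorname{diag}(1,N,\dots,N),$$

and let $\gamma_m$ be the centered normal density with covariance $\Gamma+m\,\mathrm{Id}$. We assume that $n/d^3$ is large, which makes both $D$ and $n^{1/3}/D$ as large as we need.

To *steer toward* $y$ means to run STEPS 1 and 2 of Algorithm 1 in setting (G), starting from $-y$. If $|y|\le2N$, then $|q_n|\le2n^{-1/3}$, so $U_n^{(2)}=O(1)$. By (16), which holds in both settings, $U_n=\log(\gamma_n(y)/\gamma_0(0))+O(1)$. Propositions 2 and 3 therefore give

$$\widetilde E\big(\mathcal L\,\gamma_0(y-T_n)\big)^p\le C_p\gamma_n(y)^p,\qquad E_\mu\gamma_0(y-T_n)\ge c\gamma_n(y),\qquad|y|\le2N.\tag{17}$$

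The target comes from a Gaussian version of the problem in which the constraint is replaced by a penalty, a familiar device in volume computation [3]. Define the norm $|x|_*^2=u^2+D|z|^2/n$, let $\operatorname{dist}_*$ be the associated distance, and put

$$f(x)=\lambda u+6L^2\operatorname{dist}_*(x,K),\qquad\mathcal Z=\int e^{-f}\gamma_n.$$

The function $f$ is convex and $7L^2$-Lipschitz for $|\cdot|_*$. It satisfies $f(0)=0$, $f\ge\lambda|u|$ and $g\le e^{-f}$. Its value and a subgradient are obtained from one projection onto $K$ in this norm.

The next lemma applies Neal's annealed importance sampling [15] with the proximal sampler of [12].

**Lemma 4.** *We have $\mathcal Z\ge e^{-CD}$. With an expected number $O(D^6)$ of projections, one can generate a point $y$ and a weight $\omega>0$ such that the measure $E[\omega;y\in\cdot\,]$ has density $e^{-f}\gamma_n$. For each $p\ge1$, $E\omega^p\le C_p\mathcal Z^p$ provided $D\ge C_p$.*

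*Proof.* Let $\pi_0$ be the probability density proportional to $\exp(-\lambda|u|-|z|^2/(2n+2N))$. Then $e^{-f}\gamma_n=k_n\pi_0e^{-w}$, where

$$w=f-\lambda|u|+\frac{u^2}{2n+2}\ge0,\qquad k_n=\frac2{\lambda\sqrt{2\pi(n+1)}}.$$

Put $Z(\beta)=\int\pi_0e^{-\beta w}$ and $\pi_\beta=\pi_0e^{-\beta w}/Z(\beta)$. The Lipschitz bound gives $\int w\pi_0\le CD$, so Jensen's inequality yields $Z(\beta)\ge e^{-C\beta D}$. In particular, $\mathcal Z=k_nZ(1)\ge e^{-CD}$.

*The Markov kernel.* For $0\le\beta\le1$ we have $\pi_\beta\propto e^{-\Phi}$, where $\Phi$ is convex, $\Phi(0)=0$ and

$$x\cdot\nabla\Phi(x)\ge\Phi(x)\ge\lambda|u|+|z|^2/(4n).$$

Integration by parts against the vector fields $x$ and $|u|x$ gives $E\Phi\le d$ and $E|u|\Phi\le(d+1)E|u|$ under $\pi_\beta$. Hence $E|x|_*^2\le CD^2$.

Work in coordinates in which $|\cdot|_*$ is Euclidean. The Poincaré constant $C_P$ of a log-concave law is at most an absolute multiple of its second moment [6], so $C_P\le CD^2$.

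A proximal step from $x$ draws $x'\sim N(x,\mathrm{Id}/D)$, and then draws the new point from the density proportional to $\pi_\beta(\cdot)\exp(-D|\cdot-x'|_*^2/2)$. It preserves $\pi_\beta$. By [8, Theorem 4], it multiplies the chi-square divergence from $\pi_\beta$ by at most $(1+1/(DC_P))^{-2}$. So $D^5$ steps multiply that divergence by at most $e^{-cD^2}$.

The second draw is made exactly by rejection, as in [14]. Its density is proportional to $e^{-f_\beta}$ times a Gaussian density with some mean $\bar y$ and covariance at most $\mathrm{Id}/D$. Here $f_\beta=(1-\beta)\lambda|u|+\beta f$ is convex and $7L^2$-Lipschitz. Replacing $f_\beta$ by a tangent plane at $\bar y$ gives a Gaussian proposal $x''$ with $E|x''-\bar y|_*\le C$. It is accepted with probability at least $E\exp(-14L^2|x''-\bar y|_*)\ge c$.

*Annealing.* Draw $y_0\sim\pi_0$ and set $\omega_0=1$. For $j=1,\dots,D$, set $\omega_j=\omega_{j-1}e^{-w(y_{j-1})/D}$, and obtain $y_j$ from $y_{j-1}$ by $D^5$ proximal steps for $\pi_{j/D}$. By induction, $E[\omega_j;y_j\in\cdot\,]=Z(j/D)\pi_{j/D}$. We return $y=y_D$ and $\omega=k_n\omega_D$.

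It suffices to treat integer $p$. Let $b_j=E\omega_j^p\ge Z(j/D)^p$. Since $\omega_j\le1$, the probability measure $E[\omega_j^p;y_{j-1}\in\cdot\,]/b_j$ is at most $e^{CpD}\pi_{j/D}$. After the proximal steps, its total variation distance from $\pi_{j/D}$ is at most $e^{CpD-cD^2}$. For $D\ge C_p$ and $0\le j<D$, this gives

$$\frac{b_{j+1}}{b_j}\le\frac{Z((j+p)/D)}{Z(j/D)}+e^{CpD-cD^2}\le\Big(1+\frac1D\Big)\frac{Z((j+p)/D)}{Z(j/D)}.$$

The product telescopes. As $Z$ is nonincreasing, $b_D\le eZ(1)^p/Z(p/D)^p\le C_pZ(1)^p$. □

**Algorithm 2**

Toss a fair coin. Perform STEP 1 on heads and STEP 2 on tails.

STEP 1: Generate $(y,\omega)$ as in Lemma 4. If $|y|>N$, return $Z_n=0$. Otherwise take a subgradient $v$ of $f$ at $y$, steer toward $y-\Gamma v$, and return
$$Z_n=2e^{-nI_*}\,\omega\,\mathcal L\,\frac{g(T_n)\,\gamma_0(y-T_n)}{e^{-f(y)}\gamma_n(y)}.$$

STEP 2: Draw $n$ iid increments from $\mu$ and an independent $y'\sim\gamma_0$. Return
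$$Z_n=2e^{-nI_*}g(T_n)\,\mathbf 1(|T_n+y'|>N).$$

**Theorem 3.** *Assume i), ii) and iii′). For every $p\ge1$ there is $C_p$, depending only on $p$ and $L$, such that if $n\ge C_pd^3$, then*

$$\widetilde EZ_n=\alpha_n\qquad\text{and}\qquad\widetilde EZ_n^p\le C_p\,\alpha_n^p.$$

*A run uses at most $n$ tilted draws and an expected number $O((d+\log n)^6)$ of projections onto $K$.*

*Proof.* Apart from the factor $e^{-nI_*}$, the two steps contribute to the mean the integrals of $E_\mu[g(T_n)\gamma_0(y-T_n)]$ over $|y|\le N$ and over $|y|>N$. This proves unbiasedness. The cost is given by Lemma 4.

Chernoff's bound on a $1/2$-net of the sphere yields

$$\varepsilon:=P(|T_n+y'|>N)+\int_{|y|>N}\gamma_n\le2\cdot5^de^{-cn^{1/3}}.$$

By Lemma 4, we can therefore make $\varepsilon$ smaller than both $\mathcal Z^p$ and any fixed multiple of $\mathcal Z$ by taking $n/d^3$ large.

*Upper bound.* Since $DN\le n$, we have $|\Gamma^{1/2}x|_*\le|x|$. So every subgradient $v$ of $f$ satisfies $v^T\Gamma v\le C$ and $|\Gamma v|\le C\sqrt N$. If $v$ is a subgradient at $y$, convexity gives

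$$e^{f(y)-f(x)}\gamma_0(y-x)\le e^{v\cdot(y-x)}\gamma_0(y-x)=e^{v^T\Gamma v/2}\gamma_0(y-\Gamma v-x).$$

For $|y|\le N$ we also have $|y-\Gamma v|\le2N$ and $\gamma_n(y-\Gamma v)/\gamma_n(y)\le e^{|y||\Gamma v|/n}\le C$. Therefore

$$\frac{e^{-f(x)}\gamma_0(y-x)}{e^{-f(y)}\gamma_n(y)}\le C\,\frac{\gamma_0(y-\Gamma v-x)}{\gamma_n(y-\Gamma v)}.$$

Since $g\le e^{-f}\le1$, (17) and Lemma 4 imply

$$\widetilde EZ_n^p\le C_pe^{-npI_*}(\mathcal Z^p+\varepsilon)\le C_pe^{-npI_*}\mathcal Z^p.\tag{18}$$

The same argument, with $p=1$ and $e^{-f}$ in place of $g$, shows that

$$E_\mu e^{-f(T_n)}\le C\mathcal Z.\tag{19}$$

*Lower bound.* It remains to prove $E_\mu g(T_n)\ge c\mathcal Z$. For $0<R\le D/2$, let $K_R$ be the set of centers of $|\cdot|_*$-balls of radius $R$ contained in $K$. For $r\ge0$, let $K^r=\{x:\operatorname{dist}_*(x,K)\le r\}$.

By iii′), $K$ contains $\{u^2+|z|^2\le2un/L\}$. It therefore contains the $|\cdot|_*$-ball of radius $D$ about $x^\circ=2LDe_1$. By convexity, the map

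$$x\mapsto(1-\epsilon)x+\epsilon x^\circ,\qquad\epsilon=\frac{R+r}{D+r},$$

sends $K^r$ into $K_R$. Its Jacobian is $((D-R)/(D+r))^d\ge e^{-2R-r}$.

The convex function $\lambda u+\frac12x^T(\Gamma+n\,\mathrm{Id})^{-1}x$ is at least $-Lr$ on $K^r$ and at most $3L^2D$ at $x^\circ$. The map thus increases it by at most $Lr+3L^2(R+r)$, and so

$$\int_{K^r}e^{-\lambda u}\gamma_n\le e^{5L^2(R+r)}\int_{K_R}e^{-\lambda u}\gamma_n.$$

Integrating in $r$ against $6L^2e^{-6L^2r}\,dr$ gives $\mathcal Z\le6e^{5L^2R}\int_{K_R}e^{-\lambda u}\gamma_n$. Put $g_R=e^{-\lambda u}\mathbf 1_{K_R}$. With $y'\sim\gamma_0$ independent of $T_n$, the second part of (17) yields

$$E_\mu g_R(T_n+y')\ge c\big(e^{-5L^2R}\mathcal Z/6-\varepsilon\big).\tag{20}$$

We now bound the left side from above. For $x\in K$ we have $Eg_R(x+y')\le e^{\lambda^2/2}g(x)$.

Let $x\notin K$ and $r=\operatorname{dist}_*(x,K)$. There is a linear functional of norm one for $|\cdot|_*$ that is at least $r+R$ on $K_R-x$. Its value at $y'$ is centered normal with variance at most one. By Cauchy–Schwarz,

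$$Eg_R(x+y')\le Ce^{-\lambda u-(r+R)^2/4}\le Ce^{-R^2/4}e^{-f(x)}.$$

Combining these two bounds with (19) and (20), we obtain

$$c\big(e^{-5L^2R}\mathcal Z/6-\varepsilon\big)\le CE_\mu g(T_n)+Ce^{-R^2/4}\mathcal Z,$$

where the constants do not depend on $R$. Fix $R$ large in terms of $L$, and then take $n/d^3$ large. This gives $E_\mu g(T_n)\ge c\mathcal Z$, and the theorem follows from (2) and (18). □

The example of Theorem 1 also satisfies iii′). Under that assumption alone, the largest order of $d$ for which tilting is uniformly strongly efficient thus lies between $n^{1/3}$ and $n^{1/2}$, and we have not determined it. Under iii), Theorems 1 and 2 show that it is $n^{1/2}$.
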